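# Exact Jamming Power Thresholds for Moment Stability of Wireless Networked Control Systems Under Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant controlled over a jammed wireless channel is considered. The packet loss probability depends on the interference power, and the attacker's energy in every time window is limited by an average power and a burst allowance. For attackers that do not observe the transmissions, Cetinkaya, Ishii, and Hayakawa gave a sufficient condition for a first-moment bound on the state under bounded disturbance. We give a necessary and sufficient condition for such a bound to hold for all burst allowances with a common decay rate. It covers every moment order $q>0$, attackers with and without feedback, and every channel whose loss probability is nondecreasing in the power and lies strictly between 0 and 1 without jamming. We also treat unbounded disturbances and, when some moment is stable, find the worst-case tail exponent of the state. In the example of those authors, the certified average power rises from 0.27 to 1.04, and 1.55 is shown to be destabilizing.

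## I. Introduction

Wireless links make feedback loops easy to deploy, but they expose them to jamming. A jammer needs no model of the plant, and its main limitation is energy. A basic question is therefore how much jamming power a given loop can tolerate.

De Persis and Tesi [2] established input-to-state stability under denial-of-service attacks of limited duration and frequency. On a wireless channel, interference only raises the probability of a loss, and attack energy allocation for such channels is studied in, e.g., [3]. Sufficient conditions for almost sure stability without disturbance are known under bounds on the loss ratio [4], under bounds on the average power [5], and for state-dependent interference [6].

The closest work is that of Cetinkaya, Ishii, and Hayakawa [1]. They consider an unstable plant $(A,B)$ with feedback gain $K$. The attacker is independent of the channel randomness and spends at most $\hat\kappa+\hat\phi T$ in any $T$ consecutive steps. Their main theorem bounds the first moment of the state under bounded disturbance if

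$$(1-\hat p(\hat\phi))\|A+BK\|_*+\hat p(\hat\phi)\|A\|_*<1. \tag{1}$$

Here $\|\cdot\|_*$ is an induced norm, and $\hat p\le1$ is a continuous, nondecreasing, concave majorant of the loss probability. For square-integrable disturbances they require (1) with squared norms. Neither condition is necessary.

Exact conditions are known for related problems. Mean-square stability under unknown time-varying transition probabilities is characterized by linear matrix inequalities (LMIs) in [7] and by a joint spectral radius in [8]. There the probabilities are not subject to an energy budget and do not react to the state. Converse Lyapunov theorems under average dwell time are given in [9]. They concern deterministic switching, and the exponential dependence on the number of switches is part of the stability definition. Lagrange multipliers are used in [10] for risk-sensitive control of finite Markov chains under asymptotic constraints.

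In this paper we replace (1) with a condition that is necessary and sufficient for a $q$th-moment bound with a decay rate independent of $\hat\kappa$. We assume that the unjammed channel both loses and delivers packets with positive probability. The main step is a duality result: a budget that must hold on every sample path and in every window can be replaced by a constant price on energy, with no loss in the worst-case growth rate over all $\hat\kappa$. One price is used for each irreducible block of the dynamics.

The attacker's information determines the form of the condition. A finite family of Lyapunov functions per block is exact for the attackers of [1]. A single function per block is exact for attackers that observe the past. We show that the critical power can be infinite for the former and finite for the latter. For nonanticipating disturbances, we remove both the second-moment assumption and the squared condition of [1].

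Several of our tools are known. The Lyapunov construction adapts the extremal norms of [11], [12], and finite families of Lyapunov functions appear in [7], [13], [14]. Joining matrix products by short words and reducing to irreducible blocks follow Feng [15] and Feng and Käenmäki [16].

Section II describes the model. Section III contains the results and their proofs, Section IV revisits the example of [1], and Section V concludes. The Appendix gives finite tests.

We write $\mathbb N$ and $\mathbb N_0$ for the positive and nonnegative integers. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the matrix norm it induces. For $q>0$ we set $\|X\|_{L^q}\triangleq(\mathbb E|X|^q)^{1/q}$. A binary word $u=u_0\cdots u_{T-1}$ has length $|u|=T$. For matrices $M_0,M_1$ we put $M_u\triangleq M_{u_{T-1}}\cdots M_{u_0}$, and the empty word gives the identity.

## II. Networked Control Under Oblivious and Adaptive Jamming

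### A. Closed-Loop System

As in [1], the input is set to zero when a packet is lost. With $A_0\triangleq A+BK$ and $A_1\triangleq A$, the closed loop is

$$x(t+1)=A_{l(t)}x(t)+w(t),\qquad x(0)=x_0\in\mathbb R^n, \tag{2}$$

where $l(t)=1$ marks a loss, $l(t)=0$ marks a delivery, and $w$ is the disturbance. Let $\Phi(t,k)\triangleq A_{l(t-1)}\cdots A_{l(k)}$ and $\Phi(k,k)\triangleq I$. Then

$$x(t)=\Phi(t,0)x_0+\sum_{k=0}^{t-1}\Phi(t,k+1)w(k). \tag{3}$$

### B. Channel and Attack Models

Let $\{\mathcal F_t\}$ be a filtration. Let $r(t)$ be uniform on $[0,1]$, $\mathcal F_{t+1}$-measurable, and independent of $\mathcal F_t$. Under the interference power $\phi(t)\ge0$, the loss indicator is

$$l(t)=\mathbb 1[r(t)\le p(\phi(t))],$$

where $p\colon[0,\infty)\to[0,1]$ is nondecreasing. The following is assumed throughout.

**Assumption 2.1.** $0<p(0)<1$.

This holds for the fading and Gaussian channels of [1], since their noise power is positive. We do not need $p$ to be concave or continuous.

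We distinguish two classes of attacks.

- An attack is *oblivious* if every $\phi(t)$ is $\mathcal F_0$-measurable. This is the model of [1], in which the processes $\phi$ and $r$ are independent.
- An attack is *adaptive* if $\phi(t)$ is $\mathcal F_t$-measurable. It may use past losses and, when the disturbance is nonanticipating, the state.

Here a disturbance is *nonanticipating* if $w(t)$ is $\mathcal F_{t+1}$-measurable. Statements about all attacks range over all such filtered probability spaces.

Given $\hat\phi>0$ and $\hat\kappa\ge0$, an attack is *admissible* if it obeys the budget of [1]:

$$\sum_{i=t_1}^{t_2-1}\phi(i)\le\hat\kappa+\hat\phi\,(t_2-t_1)\quad\text{almost surely, for all }t_1<t_2. \tag{4}$$

**Definition 2.2.** Fix an attack class and $q>0$. System (2) is *$q$-stable at level $\hat\phi$* if there is $\hat\theta\in(0,1)$ with the following property. For every $\hat\kappa\ge0$ there are $\hat\mu,\hat d\ge0$ such that

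$$\|x(t)\|_{L^q}\le\hat\mu\hat\theta^t|x_0|+\hat d\,\overline w,\qquad t\in\mathbb N, \tag{5}$$

for all admissible attacks in the class, all $x_0$ and $\overline w$, and all disturbances with $|w(k)|\le\overline w$ almost surely for every $k$.

For $q=1$, inequality (5) is the conclusion of the main theorem of [1].

## III. Analysis of Moment Stability

We first define the quantities that enter our condition. We then treat bounded disturbances, unbounded disturbances, and tail probabilities. Unless stated otherwise, one of the two attack classes is fixed.

### A. Certificates and the Critical Power

A pair of real square matrices is *irreducible* if its only common invariant subspaces are $\{0\}$ and the whole space. Take a maximal chain of common invariant subspaces of $A_0,A_1$ and an orthonormal basis adapted to it. In this basis both matrices are block upper triangular, and each pair of diagonal blocks is irreducible. We use this basis and call these pairs the *blocks* of the system.

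A *gauge* is a continuous function $V\colon\mathbb R^d\to[0,\infty)$ that is positive off the origin and satisfies $V(ay)=|a|^qV(y)$ for $a\in\mathbb R$.

A *certificate* for a pair $M_0,M_1\in\mathbb R^{d\times d}$ is a triple $(\mathcal V,\lambda,\theta)$, where $\mathcal V$ is a finite nonempty set of gauges, $\lambda\ge0$, and $\theta>0$. We require that for each $V\in\mathcal V$ and $\phi\ge0$ there be $V'\in\mathcal V$ with

$$(1-p(\phi))V(M_0y)+p(\phi)V(M_1y)\le\theta e^{\lambda(\phi-\hat\phi)}V'(y)\quad\text{for all }y\in\mathbb R^d. \tag{6}$$

For the adaptive class we also require that $\mathcal V$ have *only one element*.

A *policy* $\pi$ assigns a power $\pi(u)\ge0$ to every binary word $u$ of past outcomes. For the oblivious class, $\pi(u)$ may depend only on $|u|$. Policies are not subject to a budget. For a word $u$ of length $T$, put $\phi_i=\pi(u_0\cdots u_{i-1})$. The energy and probability of $u$ are

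$$S_\pi(u)\triangleq\sum_{i<T}\phi_i,\qquad P_\pi(u)\triangleq\prod_{i:\,u_i=1}p(\phi_i)\prod_{i:\,u_i=0}(1-p(\phi_i)).$$

For $\lambda\ge0$, define

$$J_T(\pi,\lambda)\triangleq\sum_{|u|=T}P_\pi(u)e^{-\lambda S_\pi(u)}\|M_u\|^q,\qquad Z_T(\lambda)\triangleq\sup_\pi J_T(\pi,\lambda).$$

The continuation of a policy after any word is a policy of the same class. Hence $Z_{T+T'}\le Z_TZ_{T'}$, and by Fekete's lemma

$$\Lambda(\lambda)\triangleq\lim_{T\to\infty}\frac1T\ln Z_T(\lambda)=\inf_{T\in\mathbb N}\frac1T\ln Z_T(\lambda)\in[-\infty,\infty). \tag{7}$$

Let $\Lambda_j$ be this function for the $j$th block, and set

$$g_{q,j}(\hat\phi)\triangleq\inf_{\lambda\ge0}\big[\lambda\hat\phi+\Lambda_j(\lambda)\big],\qquad g_q\triangleq\max_jg_{q,j},\qquad \phi_q^*\triangleq\min_j\,\sup_{\lambda>0}\frac{-\Lambda_j(\lambda)}{\lambda}. \tag{8}$$

Each $\Lambda_j$ is nonincreasing, so if the bracket in (8) is negative at $\lambda=0$, it is also negative for small $\lambda>0$. Therefore $g_q(\hat\phi)<0$ if and only if $\hat\phi<\phi_q^*$.

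### B. Exact Condition Under Bounded Disturbance

**Theorem 3.1.** Consider system (2) under Assumption 2.1, with either attack class. For $q>0$ and $\hat\phi>0$, the following are equivalent:

1. The system is $q$-stable at level $\hat\phi$.
2. Every block has a certificate with $\theta<1$.
3. $\hat\phi<\phi_q^*$.

Moreover,

$$g_q(\hat\phi)=\sup\ \limsup_{t\to\infty}\frac1t\ln\mathbb E\|\Phi(t,0)\|^q, \tag{9}$$

where the supremum is over all $\hat\kappa$ and all admissible attacks in the class. If $g_q(\hat\phi)>0$, then for some $\hat\kappa$, admissible attack, and $x_0$, the moment $\mathbb E|x(t)|^q$ tends to infinity exponentially with $w\equiv0$.

We prove the theorem after some comments and five lemmas.

Condition (1) is a special case of (6). To see this, let $A$ be unstable and put

$$h(\phi)\triangleq(1-\hat p(\phi))\|A_0\|_*^q+\hat p(\phi)\|A_1\|_*^q.$$

Suppose that $\theta\triangleq h(\hat\phi)<1$. Then $\|A_0\|_*<\|A_1\|_*$, so $h$ is positive, concave, and nondecreasing. Writing a supergradient of $h$ at $\hat\phi$ as $\lambda\theta$, we get

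$$h(\phi)\le\theta\big(1+\lambda(\phi-\hat\phi)\big)\le\theta e^{\lambda(\phi-\hat\phi)}.$$

Thus the $q$th power of the vector norm inducing $\|\cdot\|_*$ gives a one-element certificate for $(A_0,A_1)$. By Lemma 3.2 below and (9), $g_q(\hat\phi)<0$. For $q=1$ this recovers the main theorem of [1] and extends it to adaptive attacks.

For a scalar block $(m_0,m_1)$, both classes give $Z_T=Z_1^T$. In that case $g_{q,j}$ is the least nondecreasing concave majorant of

$$\phi\mapsto\ln\big[(1-p(\phi))|m_0|^q+p(\phi)|m_1|^q\big].$$

The condition is therefore explicit whenever $A$ and $A+BK$ are simultaneously triangularizable over $\mathbb R$.

The theorem concerns all burst allowances together, and a system may tolerate more than $\phi_q^*$ for one fixed $\hat\kappa$. When $g_q(\hat\phi)=0$, the theorem excludes a common decay rate but does not assert divergence. Each $g_{q,j}$ is concave and nondecreasing, so this case occurs for at most one $\hat\phi$ unless some $g_{q,j}$ vanishes on a half-line.

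**Example 3.1 (Value of feedback to the attacker).** Let $q=1$, $p(\phi)=\min\{0.01+\phi,\,0.5\}$, $B=I$, $A_0=\operatorname{diag}(M_0,0)$, and $A_1=\operatorname{diag}(M_1,1.5)$, where

$$M_0=\begin{bmatrix}0.5&1.3\\0&0\end{bmatrix},\qquad M_1=\begin{bmatrix}0&0\\1.3&0\end{bmatrix}.$$

The scalar block has $Z_T(0)=0.75^T$. For the other block, consider an oblivious policy with loss probabilities $p_i$. Put $W=M_0+M_1$ and $D_i=\operatorname{diag}(1-p_i,p_i)$. Since all entries are nonnegative,

$$J_T(\pi,0)\le\mathbf 1^{\mathrm T}D_{T-1}W\cdots D_0W\mathbf 1.$$

The squared Frobenius norm of $D_{i+1}^{1/2}WD_i^{1/2}$ is affine in each of $p_i,p_{i+1}$. Its values at the corners of $[0,0.5]^2$ are $0.25$, $0.97$, $0.97$, and $0.9075$. Hence $\Lambda(0)\le\frac12\ln0.97<0$, and $\phi_1^*=\infty$ for oblivious attacks.

Now let the attacker use power $0.49$ initially and after each delivery, and power $0$ after each loss. Take $x_0=e_1$ and $w\equiv0$. The state is a multiple of $e_1$ after a delivery and of $e_2$ after a loss. The mean of its first two components is therefore multiplied at each step by

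$$\begin{bmatrix}0.25&1.287\\0.65&0\end{bmatrix}.$$

This matrix has an eigenvalue above $1$, since $0.25+1.287\cdot0.65>1$. By (9), $\phi_1^*\le0.49$ for adaptive attacks. In particular, (1) fails for every norm when $\hat\phi\ge0.49$, although no oblivious attack destabilizes the system. ◁

The first two lemmas relate certificates to moment bounds and to $\Lambda$.

**Lemma 3.2.** Suppose that in some common block upper triangular form of $A_0,A_1$, not necessarily with irreducible blocks, each diagonal pair has a certificate with $\theta<\vartheta$. Then for every $\hat\kappa$ there is $\mu$ such that all admissible attacks in the class satisfy

$$\mathbb E\big[\|\Phi(t,k)\|^q\,\big|\,\mathcal F_k\big]\le\mu\vartheta^{t-k},\qquad 0\le k\le t. \tag{10}$$

*Proof.* Consider one diagonal pair, with certificate $(\mathcal V,\lambda,\theta)$ and transition matrix $\Psi(t,k)$. There are $c_1,c_2>0$ with $c_1|y|^q\le V(y)\le c_2|y|^q$ for all $V\in\mathcal V$.

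Fix $k\le t$, an ordering of $\mathcal V$, and $V_t\in\mathcal V$. For $i=t-1,\dots,k$, let $V_i$ be the first $V'$ for which (6) holds with $V=V_{i+1}$ and $\phi=\phi(i)$. For given $V$ and $V'$, the set of $\phi$ satisfying (6) is Borel. Hence the $V_i$ are $\mathcal F_0$-measurable in the oblivious case. In the adaptive case they are constant.

Fix $y$, and for $k\le i\le t$ put

$$Y_i\triangleq\theta^{-(i-k)}\exp\Big(-\lambda\sum_{m=k}^{i-1}(\phi(m)-\hat\phi)\Big)V_i(\Psi(i,k)y).$$

Since $\mathbb P[l(i)=1\mid\mathcal F_i]=p(\phi(i))$, inequality (6) gives $\mathbb E[Y_{i+1}\mid\mathcal F_i]\le Y_i$. By (4), the exponential factor in $Y_t$ is at least $e^{-\lambda\hat\kappa}$. Therefore

$$\mathbb E\big[|\Psi(t,k)y|^q\,\big|\,\mathcal F_k\big]\le(c_2/c_1)e^{\lambda\hat\kappa}\theta^{t-k}|y|^q.$$

Apply this to the standard basis vectors and use

$$\Big(\sum_{i=1}^Na_i\Big)^q\le N^q\sum_{i=1}^Na_i^q,\qquad a_i\ge0. \tag{11}$$

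This gives $\mathbb E[\|\Psi(t,k)\|^q\mid\mathcal F_k]\le C\theta^{t-k}$.

Now let $\theta<\vartheta$ be the largest of the rates of the diagonal pairs. We show by induction on the number of pairs that the left side of (10) is at most $\theta^{t-k}$ times a polynomial in $t-k$. Split the matrices into two diagonal parts, with transition matrices $\Phi',\Phi''$, and upper right parts $C_0,C_1$. The upper right part of $\Phi(t,k)$ is

$$\sum_{i=k}^{t-1}\Phi'(t,i+1)\,C_{l(i)}\,\Phi''(i,k).$$

For each summand, condition first on $\mathcal F_{i+1}$ and then on $\mathcal F_k$, and use the induction hypothesis for $\Phi'$ and $\Phi''$. Together with (11), this completes the induction. Since $\theta<\vartheta$, (10) follows. ∎

**Lemma 3.3.** If $\lambda\ge0$ and $\ln\theta>\lambda\hat\phi+\Lambda(\lambda)$, then $(M_0,M_1)$ has a certificate $(\mathcal V,\lambda,\theta)$. For $q\ge1$ its gauges can be taken to be $q$th powers of norms. For $q=2$ and the oblivious class, they can be taken to be quadratic forms.

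*Proof.* Choose $\rho$ with $e^{\Lambda(\lambda)}<\rho<\theta e^{-\lambda\hat\phi}$. For each policy, define

$$V_\pi(y)\triangleq\sum_u\rho^{-|u|}P_\pi(u)e^{-\lambda S_\pi(u)}|M_uy|^q,$$

where the sum is over all words, including the empty one. Then $|y|^q\le V_\pi(y)\le C|y|^q$ with $C=\sum_{T\ge0}\rho^{-T}Z_T(\lambda)<\infty$. The functions $V_\pi^{1/\max\{q,1\}}$ are even and subadditive. With the upper bound, this makes the $V_\pi$ equicontinuous on bounded sets. They are $q$th powers of norms for $q\ge1$ and quadratic forms for $q=2$.

Let $\pi'$ use power $\phi$ first and then follow $\pi_0$ or $\pi_1$, according to the first outcome. Splitting the words by their first letter gives

$$(1-p(\phi))V_{\pi_0}(M_0y)+p(\phi)V_{\pi_1}(M_1y)=\rho e^{\lambda\phi}\big(V_{\pi'}(y)-|y|^q\big). \tag{12}$$

In the adaptive case, let $V=\sup_\pi V_\pi$. This is a gauge, and it is the $q$th power of a norm if $q\ge1$. Taking suprema over $\pi_0$ and $\pi_1$ separately in (12) gives (6) with $V'=V$.

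In the oblivious case, choose $\varepsilon>0$ with $(1+\varepsilon)\rho\le\theta e^{-\lambda\hat\phi}$. By the Arzelà–Ascoli theorem, the family $\{V_\pi\}$ contains a finite $\varepsilon$-net $\mathcal V$ for the uniform norm on the unit sphere. All its members are at least $1$ on the sphere, so each $V_\pi$ is at most $(1+\varepsilon)V'$ for some $V'\in\mathcal V$. Given $V_{\pi_0}\in\mathcal V$ and $\phi$, take $\pi_1=\pi_0$. Then $\pi'$ is oblivious, and (12) gives (6). ∎

We turn to the construction of attacks. In the next three lemmas, $(M_0,M_1)$ is the $j$th block and $d$ is its dimension. Put

$$L\triangleq\max\{1,\|M_0\|,\|M_1\|\},\quad \eta\triangleq\frac{\min\{p(0),1-p(0)\}^{d-1}}{d},\quad \overline S_T(\pi)\triangleq\max_{|u|=T}S_\pi(u).$$

Inequality (13) below is the connecting-word argument of [15]. Assumption 2.1 lets the attacker obtain the connecting word by staying silent, so policies can be joined at no energy cost.

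**Lemma 3.4.** There is $\delta\in(0,1]$ such that

$$\max_{|v|<d}|NM_vy|\ge\delta\|N\||y|,\qquad N\in\mathbb R^{d\times d},\ y\in\mathbb R^d. \tag{13}$$

Let $c\triangleq\eta\delta^qL^{-qd}$. For all policies $\pi,\pi'$, all $T,T'\in\mathbb N$, and all $\lambda\ge0$, there is a policy $\pi''$ with

$$\overline S_{T+T'}(\pi'')\le\overline S_T(\pi)+\overline S_{T'}(\pi'),\qquad J_{T+T'}(\pi'',\lambda)\ge cJ_T(\pi,\lambda)J_{T'}(\pi',\lambda). \tag{14}$$

*Proof.* For $y\ne0$, the subspaces $\operatorname{span}\{M_vy:|v|\le k\}$ grow strictly with $k$ until they become invariant. By irreducibility, the one with $k=d-1$ is $\mathbb R^d$. So the left side of (13) is positive when $\|N\|=|y|=1$. Compactness and homogeneity give (13). Applying it to $N'y$, where $y$ is a unit vector with $|N'y|=\|N'\|$, gives

$$\max_{|v|<d}\|NM_vN'\|\ge\delta\|N\|\|N'\|.$$

Let $\pi_k$ follow $\pi$ for $T$ steps, use zero power for $k$ steps, and then start $\pi'$. Under zero power, each word of length below $d$ has probability at least $d\eta$. Hence

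$$\frac1d\sum_{k=0}^{d-1}J_{T+k+T'}(\pi_k,\lambda)\ge\eta\delta^qJ_T(\pi,\lambda)J_{T'}(\pi',\lambda).$$

Take $\pi''=\pi_k$ for the $k$ with the largest summand. The energy bound holds by construction. The other bound follows from $J_{T+k+T'}(\pi_k,\lambda)\le L^{qk}J_{T+T'}(\pi_k,\lambda)$. ∎

The next lemma is the duality step. It passes from a price on energy to a bound that holds on every sample path.

**Lemma 3.5.** For every real $\beta<g_{q,j}(\hat\phi)$ there are arbitrarily large $T$ and policies $\pi$ with

$$\overline S_T(\pi)\le\hat\phi T,\qquad J_T(\pi,0)\ge e^{\beta T}. \tag{15}$$

*Proof.* To each pair $(\pi,T)$ with $J_T(\pi,0)>0$, assign the point

$$(a,b)\triangleq\big(\overline S_T(\pi)-\hat\phi T,\ \ \ln(cJ_T(\pi,0))-\beta T\big).$$

Since $g_{q,j}(\hat\phi)>-\infty$, the matrices $M_0,M_1$ are not both zero. So the zero policy with $T=1$ gives a point, and this point has $a<0$. By (14), any two points $(a,b)$ and $(a',b')$ yield a point with $a''\le a+a'$ and $b''\ge b+b'$, whose horizon is the sum of their horizons.

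Suppose that the convex hull of the points meets the open quadrant $\{a<0,\ b>0\}$. Then some convex combination with rational weights lies in the quadrant. Clearing denominators and joining the corresponding policies gives a single point in the quadrant. Joining it with itself repeatedly gives such points with arbitrarily large $T$. Since $c\le1$, they satisfy (15).

Suppose instead that the hull misses the quadrant. By separation, there is a nonzero pair $\lambda,\nu\ge0$ with $\nu b\le\lambda a$ at every point. Since some point has $a<0$, we have $\nu>0$, and we may take $\nu=1$. Thus, for all $\pi$ and $T$,

$$J_T(\pi,0)\le c^{-1}\exp\big((\beta-\lambda\hat\phi)T+\lambda\overline S_T(\pi)\big). \tag{16}$$

For a policy $\pi$ and $k\in\mathbb N$, let $\pi^{(k)}(u)=\pi(u)$ if $S_\pi(u)+\pi(u)\le k$, and $\pi^{(k)}(u)=0$ otherwise. This policy is in the same class as $\pi$. It satisfies $\overline S_T(\pi^{(k)})\le k$, and $P_{\pi^{(k)}}(u)=P_\pi(u)$ whenever $S_\pi(u)\le k$.

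Fix $\lambda'>\lambda$. Group the words by $k-1\le S_\pi(u)<k$ and apply (16) to $\pi^{(k)}$:

$$J_T(\pi,\lambda')\le\sum_{k\ge1}e^{-\lambda'(k-1)}J_T(\pi^{(k)},0)\le c^{-1}e^{\lambda'}e^{(\beta-\lambda\hat\phi)T}\sum_{k\ge1}e^{-(\lambda'-\lambda)k}.$$

The last series is finite and independent of $\pi$ and $T$. Hence $\Lambda_j(\lambda')\le\beta-\lambda\hat\phi$, and so $g_{q,j}(\hat\phi)\le\beta+(\lambda'-\lambda)\hat\phi$. Letting $\lambda'\downarrow\lambda$ contradicts $\beta<g_{q,j}(\hat\phi)$. ∎

**Lemma 3.6.** For every real $\beta<g_{q,j}(\hat\phi)$ there are $\hat\kappa$, an admissible attack in the class, a unit vector $x^\circ\in\mathbb R^n$, and $c_0>0$ such that

$$\mathbb E|\Phi(t,0)x^\circ|^q\ge c_0e^{\beta t},\qquad t\in\mathbb N_0.$$

*Proof.* Given $(\pi,T)$ with $\overline S_T(\pi)\le\hat\phi T$, define a *cyclic attack* as follows. Each cycle consists of a silent gap followed by a fresh run of $\pi$ for $T$ steps. The gap lengths are independent, uniform on $\{0,\dots,d-1\}$, and $\mathcal F_0$-measurable. The attack is oblivious if $\pi$ is.

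Each cycle uses energy at most $\hat\phi T$ and lasts at least $T$ steps. Any window consists of complete cycles and at most two partial ones. So (4) holds with $\hat\kappa=2\hat\phi T$.

Let $x^\circ$ be a unit vector supported on the coordinates of block $j$. Let $y(t)$ be the $j$th block component of $\Phi(t,0)x^\circ$. By triangularity, $y(t+1)=M_{l(t)}y(t)$. Let $\tau_N$ be the time at which the $N$th cycle ends, with $\tau_0=0$. Let $\mathcal G_N$ be generated by the first $N$ gap lengths and the outcomes before $\tau_N$.

Condition on $\mathcal G_N$. For each word $u$ of length $T$, (13) provides a word $v$ with $|v|<d$ and

$$|M_uM_vy(\tau_N)|\ge\delta\|M_u\||y(\tau_N)|.$$

The next cycle has gap outcomes $v$ and run outcomes $u$ with probability at least $\eta P_\pi(u)$. These events are disjoint for different $u$. Consequently,

$$\mathbb E\big[|y(\tau_{N+1})|^q\,\big|\,\mathcal G_N\big]\ge\eta\delta^qJ_T(\pi,0)\,|y(\tau_N)|^q, \tag{17}$$

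and, for every $R>0$,

$$\mathbb P\big[|y(\tau_{N+1})|\ge R|y(\tau_N)|\,\big|\,\mathcal G_N\big]\ge\eta\sum_{|u|=T,\ \delta\|M_u\|\ge R}P_\pi(u). \tag{18}$$

Apply Lemma 3.5 with some $\beta'\in(\beta,g_{q,j}(\hat\phi))$, and take $T$ so large that $\eta\delta^qe^{\beta'T}\ge e^{\beta T+|\beta|d}$. By (17), $e^{-\beta\tau_N}|y(\tau_N)|^q$ is then a submartingale for $\{\mathcal G_N\}$. The first $N$ with $\tau_N\ge t$ is a bounded stopping time, and at this $N$ we have $\tau_N\le t+T+d$. Optional stopping gives

$$1\le\mathbb E\big[e^{-\beta\tau_N}|y(\tau_N)|^q\big]\le\big(e^{|\beta|}L^q\big)^{T+d}e^{-\beta t}\,\mathbb E|y(t)|^q.$$

Since $|y(t)|\le|\Phi(t,0)x^\circ|$, the claim follows. ∎

*Proof of Theorem 3.1.* Statement 3 means $g_q(\hat\phi)<0$, so it implies statement 2 by Lemma 3.3.

Assume statement 2. Lemma 3.2 gives (10) with some $\vartheta<1$ that is independent of $\hat\kappa$. With $\bar q=\min\{q,1\}$, the functional $\|\cdot\|_{L^q}^{\bar q}$ is subadditive. So (3) gives

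$$\|x(t)\|_{L^q}^{\bar q}\le\|\Phi(t,0)x_0\|_{L^q}^{\bar q}+\sum_{k=0}^{t-1}\|\Phi(t,k+1)w(k)\|_{L^q}^{\bar q}. \tag{19}$$

The norms on the right are at most $(\mu\vartheta^t)^{1/q}|x_0|$ and $(\mu\vartheta^{t-k-1})^{1/q}\overline w$. Summing the geometric series gives (5) with $\hat\theta=\vartheta^{1/q}$. This proves statement 1.

Assume statement 1, and suppose that $g_q(\hat\phi)>q\ln\hat\theta$. Apply Lemma 3.6 to a block attaining the maximum in (8), with $\beta$ between these two numbers. The result contradicts (5) with $x_0=x^\circ$ and $\overline w=0$. Hence $g_q(\hat\phi)\le q\ln\hat\theta<0$, which is statement 3.

For every $\beta>g_q(\hat\phi)$, Lemmas 3.3 and 3.2 give (10) with $\vartheta=e^\beta$. For every $\beta<g_q(\hat\phi)$, Lemma 3.6 gives an attack with growth rate at least $\beta$. This proves (9). The last assertion is Lemma 3.6 with $\beta>0$. ∎

### C. Jamming and Disturbance with Finite Moments

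For unbounded disturbances, the answer depends on whether the disturbance can be correlated with future losses.

**Theorem 3.7.** Consider system (2) under Assumption 2.1, with either attack class, $q>0$, and $\hat\phi>0$.

1. Theorem 3.1 remains true if Definition 2.2 ranges over all nonanticipating disturbances, with $\overline w$ in (5) replaced by $\max_{k<t}\|w(k)\|_{L^q}$.
2. Let $q<s<\infty$ and $\tilde q\triangleq qs/(s-q)$. If $g_{\tilde q}(\hat\phi)<0$, then the property in Definition 2.2 holds for arbitrarily dependent disturbances, with $\overline w$ replaced by $\max_{k<t}\|w(k)\|_{L^s}$. If $g_{\tilde q}(\hat\phi)>0$, then there are $\hat\kappa$, an admissible attack, and a disturbance with $\sup_k\|w(k)\|_{L^s}\le1$ such that $\mathbb E|x(t)|^q\to\infty$ from $x_0=0$.

*Proof.* For a nonanticipating disturbance, conditioning on $\mathcal F_{k+1}$ and using (10) gives

$$\mathbb E|\Phi(t,k+1)w(k)|^q\le\mu\vartheta^{t-k-1}\mathbb E|w(k)|^q.$$

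Inserting this in (19) proves sufficiency in part 1. The proof of necessity used only $w\equiv0$, so it is unchanged.

In part 2 we have $1/q=1/\tilde q+1/s$. Hölder's inequality gives

$$\|\Phi(t,k+1)w(k)\|_{L^q}\le\big(\mathbb E\|\Phi(t,k+1)\|^{\tilde q}\big)^{1/\tilde q}\|w(k)\|_{L^s}.$$

If $g_{\tilde q}(\hat\phi)<0$, then (10) holds at order $\tilde q$ with $\vartheta<1$. Since $q<\tilde q$, this also bounds the first term of (19), and the claimed bound follows.

If $g_{\tilde q}(\hat\phi)>0$, take the attack of Lemma 3.6 at order $\tilde q$ with $\beta>0$, and precede it by one silent step. Put $X_t\triangleq|\Phi(t,1)x^\circ|$, so that $\mathbb EX_t^{\tilde q}\ge c_0e^{\beta(t-1)}$. Define

$$\xi\triangleq\Big(\sum_{t\ge1}\frac{1}{t(t+1)}\,\frac{X_t^{\tilde q}}{\mathbb EX_t^{\tilde q}}\Big)^{1/s}.$$

Then $\mathbb E\xi^s=1$. Let $w(0)=\xi x^\circ$ and $w(k)=0$ for $k\ge1$. Keeping only the $t$th term of the sum, and using $q+q\tilde q/s=\tilde q$, we get

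$$\mathbb E|x(t)|^q=\mathbb E[\xi^qX_t^q]\ge(t(t+1))^{-q/s}\big(\mathbb EX_t^{\tilde q}\big)^{1-q/s}\to\infty.\qquad∎$$

Part 1 allows $w(t)$ to depend on $l(0),\dots,l(t)$, as it does when the transmitted command is noisy. For such disturbances, bounded first moments and $\hat\phi<\phi_1^*$ suffice to bound $\mathbb E|x(t)|$. Part 2 with $q=1$ and $s=2$ contains the second theorem of [1]. It also shows that a mean-square condition cannot be avoided under arbitrary dependence.

### D. Probability of Large State Excursions

For independent and identically distributed random matrices, the moment order at which growth begins is the tail exponent in Kesten's theory [17]. The next result is a worst-case counterpart under jamming.

**Theorem 3.8.** Consider system (2) under Assumption 2.1, with either attack class, $\hat\phi>0$, $x_0=0$, and $|w(k)|\le1$. Suppose that $g_q(\hat\phi)<0$ for some $q>0$, and let $q^*\in(0,\infty]$ be the supremum of such $q$.

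1. If $0<q<q^*$, then for every $\hat\kappa$ there is $C$ such that $\sup_t\mathbb P[|x(t)|>z]\le Cz^{-q}$ for all $z\ge1$, all admissible attacks, and all such disturbances.
2. If $q>q^*$, then there are $\hat\kappa$, an admissible attack, a deterministic disturbance, and $C'>0$ such that $\sup_t\mathbb P[|x(t)|>z]\ge C'z^{-q}$ for all $z\ge1$.

*Proof.* For part 1, choose $q_1>q$ with $g_{q_1}(\hat\phi)<0$. Then apply Theorem 3.1 and Markov's inequality at order $q_1$.

For part 2, fix $s\in(q^*,q)$. By (9) and Hölder's inequality, $g_q(\hat\phi)$ is convex in the order $q$. If $g_s(\hat\phi)\le0$, convexity would give negative values at orders in $(q^*,s)$, contrary to the definition of $q^*$. So $g_{s,j}(\hat\phi)>0$ for some block $j$.

Apply Lemma 3.5 to this block at order $s$, with some $\beta>0$. Regard $X=\delta\|M_u\|\le L^T$ as a random variable under $P_\pi$ on words of length $T$. Then $\mathbb EX^s\ge\delta^se^{\beta T}$. If $\eta\,\mathbb P[X\ge R]<R^{-s}$ for all $R\ge2$, integrating the tail gives

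$$\mathbb EX^s\le2^s+(s/\eta)\,T\ln L.$$

This is impossible for large $T$. We may therefore fix $(\pi,T)$ satisfying (15) and $R\ge2$ with $\eta\,\mathbb P[X\ge R]\ge R^{-s}$.

Under the associated cyclic attack, (18) gives $\mathbb P[|y(\tau_N)|\ge R^N]\ge R^{-sN}$ for $N\in\mathbb N$. The time $\tau_N$ takes at most $dN$ values, so some deterministic $t$ satisfies

$$\mathbb P[|y(t)|\ge R^N]\ge R^{-sN}/(dN).$$

Precede the attack by one silent step, and let $w(0)=x^\circ$ and $w(k)=0$ for $k\ge1$. Given $z\ge1$, take the least $N$ with $R^N>z$. Then

$$\sup_t\mathbb P[|x(t)|>z]\ge\frac{(Rz)^{-s}}{d(1+\log_2z)}\ge C'z^{-q},$$

because $s<q$. ∎

## IV. Numerical Example

We use the plant and the Rayleigh fading channel of [1]:

$$A=\begin{bmatrix}0.1&-1\\1.1&1.8\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}-0.9277&-1.2615\end{bmatrix},\quad p(\phi)=1-\frac{e^{-0.05}}{1+\phi}.$$

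For oblivious attacks, [1] certifies a bounded first moment for $\hat\phi\le0.27$ under bounded disturbance, and for $\hat\phi\le0.1$ under square-integrable disturbance.

The pair $(A_0,A_1)$ is irreducible, since $A$ has no real eigenvalue. Existence of a certificate does not depend on the basis. In the coordinates $(x_1,\ 0.1x_1-x_2)$ the pair becomes

$$M_0=\begin{bmatrix}0&1\\-0.22615&0.6385\end{bmatrix},\qquad M_1=\begin{bmatrix}0&1\\-1.28&1.9\end{bmatrix}.$$

*1) A stability certificate.* Take $q=1$ and $\lambda=1/8$. With $y_k$ and $f_k$ from the table, define the norm

$$V(y)\triangleq\min\Big\{\sum_k|\alpha_k|f_k:\ y=\sum_k\alpha_ky_k\Big\}.$$

Expanding $M_0y_k$ and $M_1y_k$ in the two vectors whose indices are in parentheses gives $V(M_0y_k)\le a_k$ and $V(M_1y_k)\le b_k$.

| $k$ | $y_k$ | $f_k$ | $a_k$ | $b_k$ | upper bound on $H_k/f_k$ |
|---|---|---|---|---|---|
| 1 | $(1,-0.6)$ | 1.39 | 0.426 (4,5) | 2.090 (6,7) | 0.877 |
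| 2 | $(1,0)$ | 0.84 | 0.227 (6,7) | 1.280 (6,7) | 0.878 |
| 3 | $(1,0.5)$ | 0.56 | 0.368 (2,3) | 0.725 (1,7) | 0.878 |
| 4 | $(1,0.8)$ | 0.59 | 0.513 (2,3) | 0.538 (2,3) | 0.872 |
| 5 | $(1,1.2)$ | 0.81 | 0.706 (2,3) | 0.730 (4,5) | 0.874 |
| 6 | $(1,1.9)$ | 1.35 | 1.068 (3,4) | 1.578 (5,6) | 0.878 |
| 7 | $(0,1)$ | 1.00 | 0.574 (3,4) | 1.350 (6,7) | 0.876 |

Here

$$H_k\triangleq\max_{\phi\ge0}e^{-\phi/8}\big[(1-p(\phi))a_k+p(\phi)b_k\big].$$

The maximized function is log-concave. With $\gamma=e^{-0.05}(1-a_k/b_k)$, its maximum is attained at

$$1+\phi=\max\Big\{1,\ \gamma/2+\sqrt{\gamma^2/4+8\gamma}\Big\},$$

which gives the last column. Applying the triangle inequality to a minimizing representation of $y$, we obtain

$$(1-p(\phi))V(M_0y)+p(\phi)V(M_1y)\le0.878\,e^{\phi/8}V(y)$$

for all $y$ and all $\phi\ge0$. This is (6) with one gauge and $\theta=0.878e^{\hat\phi/8}$, which is below $1$ for $\hat\phi\le1.04$.

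*2) A destabilizing attack.* Repeat the powers $1.75,\ 2.7,\ 1.75,\ 0$ periodically. This attack is oblivious, and it satisfies (4) with $\hat\phi=1.55$ and $\hat\kappa=6.2$. Without disturbance, the mean of the state is multiplied in each period by the product of the four matrices $(1-p(\phi))M_0+p(\phi)M_1$. This product has trace below $-1.242$ and determinant below $0.235$. Its characteristic polynomial is thus negative at $-1$, so it has an eigenvalue below $-1$. By (9), $g_1(1.55)>0$.

For both attack classes we conclude that

$$1.04<\phi_1^*\le1.55.$$

By Theorem 3.7, the guarantee for $\hat\phi\le1.04$ also covers every nonanticipating disturbance with bounded first moments.

## V. Conclusion

For channels with $0<p(0)<1$, we determined the average jamming powers for which a given moment of the state is stable, with a decay rate common to all burst allowances. Finite families of Lyapunov functions characterize stability against oblivious attackers, and single functions do so against adaptive attackers. The same growth exponents govern unbounded disturbances and the tails of the state.

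The feedback gain was fixed throughout. Designing a controller that maximizes $\phi_q^*$ and bounding the size of the certificates are left open.

## References

[1] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Effects of jamming attacks on wireless networked control systems under disturbance," arXiv:1802.01815.

[2] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] J. Qin, M. Li, L. Shi, and Y. Kang, "Optimal denial-of-service attack energy management over an SINR-based network," arXiv:1810.02558.

[4] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Analysis of stochastic switched systems with application to networked control under jamming attacks," arXiv:1704.07647.

[5] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Wireless control under jamming attacks with bounded average interference power," in *Proc. IFAC World Congress*, 2017.

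[6] A. Cetinkaya, H. Ishii, and T. Hayakawa, "State-dependent jamming interference in networked stabilization," in *Proc. IEEE Conf. Decision and Control*, 2018.

[7] C. C. Lutz and D. J. Stilwell, "Stability and disturbance attenuation for a switched Markov jump linear system," arXiv:1411.5923.

[8] Y. Zacchia Lun, A. D'Innocenzo, and M. D. Di Benedetto, "Robust stability of polytopic time-inhomogeneous Markov jump linear systems," *Automatica*, vol. 105, 2019.

[9] M. Della Rossa and A. Tanwani, "Converse Lyapunov results for stability of switched systems with average dwell-time," arXiv:2405.03560.

[10] V. S. Borkar, "Risk-sensitive control, single controller games and linear programming," arXiv:2310.17277.

[11] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indag. Math.*, vol. 22, 1960.

[12] V. Yu. Protasov, "The generalized joint spectral radius. A geometric approach," *Izv. Math.*, vol. 61, 1997.

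[13] J.-W. Lee and G. E. Dullerud, "Uniform stabilization of discrete-time switched and Markovian jump linear systems," *Automatica*, vol. 42, 2006.

[14] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo, and M. Roozbehani, "Joint spectral radius and path-complete graph Lyapunov functions," *SIAM J. Control Optim.*, vol. 52, 2014.

[15] D.-J. Feng, "Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices," *Israel J. Math.*, vol. 170, 2009.

[16] D.-J. Feng and A. Käenmäki, "Equilibrium states of the pressure function for products of matrices," *Discrete Contin. Dyn. Syst.*, vol. 30, 2011.

[17] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

## Appendix

We give two finite forms of the condition in Theorem 3.1. The first shows that a finite horizon detects the sign of $g_q(\hat\phi)$ whenever it is nonzero.

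**Proposition A.1.** Define $g_q^{(T)}$ as in (8), with each $\Lambda_j$ replaced by the corresponding $\frac1T\ln Z_T$. There is $C$, independent of $T$ and $\hat\phi$, such that

$$g_q^{(T)}(\hat\phi)-C/T\le g_q(\hat\phi)\le g_q^{(T)}(\hat\phi).$$

*Proof.* The upper bound follows from (7). For each block, (14) gives $Z_{T+T'}\ge cZ_TZ_{T'}$, with $c$ independent of $\lambda$. Hence $cZ_{kT}\ge(cZ_T)^k$, and $\Lambda_j\ge\frac1T\ln(cZ_T)$. Take $C$ to be the largest value of $\ln(1/c)$ over the blocks. ∎

The second form consists of finitely many LMIs once the scalars and the discrete choices are fixed.

**Proposition A.2.** Let $p$ be continuous and the attacks oblivious. The system is $2$-stable at level $\hat\phi>0$ if and only if, for each block $(M_0,M_1)$, there are $\lambda\ge0$, $\theta\in(0,1)$, a finite nonempty set $\mathcal Q$ of positive-definite matrices, and a finite partition of $[0,\infty)$ into intervals with the following property. For each $Q\in\mathcal Q$ and each interval $I$, some $Q'\in\mathcal Q$ satisfies

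$$(1-\alpha)M_0^{\mathrm T}QM_0+\alpha M_1^{\mathrm T}QM_1\preceq\theta e^{\lambda(\inf I-\hat\phi)}Q',\qquad\alpha\in\{\inf_Ip,\ \sup_Ip\}. \tag{20}$$

*Proof.* The left side of (20) is affine in $\alpha$, so (20) implies (6) for every $\phi\in I$. Sufficiency follows from Theorem 3.1.

Conversely, Theorem 3.1 and Lemma 3.3 give a quadratic certificate $(\mathcal Q,\lambda,\theta_0)$ with $\theta_0<1$. Fix $\theta\in(\theta_0,1)$. Since $p$ is continuous, monotone, and bounded, for every $\varepsilon>0$ there is a finite partition into intervals on which it varies by at most $\varepsilon$. For each $Q$ and $I$, take the $Q'$ given by (6) at $\phi=\inf I$.

Replacing $p(\inf I)$ by $\alpha$ changes the left side by a matrix of norm $O(\varepsilon)$, uniformly in $Q$ and $I$. Replacing $\theta_0$ by $\theta$ increases the right side by at least $(\theta-\theta_0)e^{-\lambda\hat\phi}Q'$. Hence (20) holds for small $\varepsilon$. ∎
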